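# The Price of Random Opponents in Online Top-K Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simple way to select the top $K$ of $N$ items with a crowd is to keep a pool of undecided items, compare random pairs from the pool, and irrevocably accept or reject items as evidence accumulates. We call such an algorithm a *race*; the BetaTopK algorithm of Liang and de Alfaro is one. We ask how many comparisons the best race needs.

We answer this up to a factor $1+o(1)$ when $K/N\to\alpha\in(0,1)$ and answers are independently correct with a known, fixed probability $q>1/2$. Let $\beta=\min(\alpha,1-\alpha)$ and $\rho=1+2\beta+\beta\ln\frac{1-\beta}{\beta}$. To find the top $K$ with failure probability $\delta\to0$, the best race makes $\rho N\ln(N/\delta)/D$ expected comparisons if $q<1$, where $D=(2q-1)\ln\frac q{1-q}$. If $q=1$, it makes $\rho N\ln\min\{\ln(N/\delta),N\}$. Thus a truthful crowd needs $\rho N\ln\ln N$ comparisons at $\delta=1/N$ and $\rho N\ln N$ at $\delta=0$, although $O(N)$ suffice when pairs can be chosen.

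The same formulas, with $1/\epsilon$ in place of $N/\delta$, hold for expected selection loss $\epsilon\to0$ when quality is a fixed, continuous, strictly decreasing function of relative rank. The optimal race also gives optimal partial results: at every fixed fraction of its budget, it has decided as many items as any race with the same guarantee, up to $o(N)$.

## CCS CONCEPTS

• **Information systems → Learning to rank**; • **Theory of computation → Sorting and searching**.

## KEYWORDS

Top-K selection, Crowdsourcing, Racing algorithm, Pairwise comparison, Lower bound.

## 1 INTRODUCTION

Admissions, contests and review platforms often need the best part of a large itemset, with no ordering inside that part. Algorithms for this task differ in how much control they have over the comparisons. Some choose every pair, and others receive a random sample of pairs drawn in advance.

The BetaTopK algorithm of Liang and de Alfaro [11] lies between these. It pairs the undecided items at random, and its only control is to take items out of the pool by accepting or rejecting them. This design needs no pivots, and it allows offers to be made before the selection ends. BetaTopK decides from each item's numbers of wins and losses. An algorithm with the same random pairing could also use the identities of the opponents, and all that is known about them. How good can such an algorithm be?

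Here we determine the optimum, which comes from two effects. First, an item at distance $yN$ from the cut learns its side from the $yN$ items that lie between it and the cut. It must therefore stay in the pool for a time proportional to $1/y$. Two items can be paired as long as both stay, and summing over pairs gives the constant $\rho$, whatever the accuracy of the crowd.

Second, the unit of time depends on the crowd. With noisy answers, evidence about an item grows linearly with its number of comparisons. With truthful answers, an item inherits the wins of everything it beats. Its evidence then grows exponentially, which produces a double logarithm.

Our results assume $K/N\to\alpha\in(0,1)$, a known fixed accuracy $q\in(1/2,1]$, and a vanishing failure probability or loss.

- We give a race, BandTopK, that attains the counts stated in the abstract (Theorem 3.4).
- We prove that no race has a smaller leading term (Theorem 3.5).
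- We determine how many items a race can have decided at each point of its budget, and show that BandTopK is optimal at all these points at once.
- For a truthful crowd, we reduce the dependence on the tolerance $\epsilon$ from the $\Omega(\log\frac1\epsilon)$ of BetaTopK to $O(\log\log\frac1\epsilon)$ (Section 4).

## 2 RELATED WORK

When pairs can be chosen, selection takes $\Theta(N)$ truthful comparisons [2]. For $K$ proportional to $N$, it takes $\Theta(N\log(N/\delta))$ noisy ones [5]. Sharp constants involving $D$ were obtained for noisy sorting by Gu and Xu [8], and for noisy threshold functions by Gu, Li and Xu [7]. Braverman et al. [3] limit the number of rounds of adaptivity, and Ren et al. [14] accept and reject items against a pivot. Goldberger and Rudi [6] give an asymptotically optimal top-K algorithm for a fixed itemset under latent utility models, as $\delta\to0$. All these algorithms choose their queries.

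Random opponents have mostly been studied together with win counts. Shah and Wainwright [15] analyze counting without adaptivity. Heckel et al. [9] choose one item adaptively and draw its opponent from the whole itemset. Racing algorithms were introduced by Maron and Moore [12], and applied to top-K selection by Busa-Fekete et al. [4]. To find a single winner, Yue and Joachims [18] draw opponents from the surviving items, and Ben-Naim and Hengartner [1] study preliminary elimination rounds. The closest work is [11], from which we take the pairing rule, the crowd accuracy $q$ and the selection loss. It states an $O(N\log N)$ bound on the comparisons of its algorithm at a fixed tolerance, and gives no lower bound. We know of no earlier determination of the optimal cost under this pairing rule.

Several of our tools are standard. The score test uses Wald's likelihood ratio [17]. Lemma 3.2 is a form of the known growth law for the transitive closure of a random acyclic digraph [13, 16]. Our lower bound is a change of measure, as in bandit problems [10]. For truthful answers, moving a single item would contradict the observations, so we move an item together with a set of its known superiors.

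## 3 TOP-K SELECTION WITH RANDOM OPPONENTS

### 3.1 Definitions and Problem Settings

There are $N$ items in an unknown strict order, with rank 1 the best. The best $K$ form the set $T_K$. Each comparison is independently correct with a known probability $q\in(1/2,1]$. Throughout, $q$ is fixed, $N\to\infty$, and $K/N\to\alpha\in(0,1)$.

A **race** keeps a *pool* of undecided items, initially all of them. In a *round* on a pool of $n$ items, it compares either one uniformly random pair or, if $n\ge3$, the $n$ neighboring pairs of a uniformly random cyclic order. The second kind of round is the shuffle used in [11]. Between rounds, the race may irrevocably accept or reject items, which then leave the pool. Its choices may depend on the entire history and on private randomness. It ends with an empty pool and an accepted set $U$ of size $K$. Its *cost* is the expected number of comparisons on the worst order.

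We consider two tasks, whose guarantees must hold for every order.

- **Exact selection.** We require $\Pr(U\ne T_K)\le\delta$, where $\delta\to0$, and set $L=\ln(N/\delta)$. When $q=1$ we allow $\delta=0$ and $L=\infty$.
- **Low-loss selection.** The item of rank $j$ has quality $f(j/N)$, for a fixed continuous, strictly decreasing $f:[0,1]\to[0,\infty)$. Writing $r_i$ for the quality of item $i$, let $Loss(U)=1-\sum_{U}r_i/\sum_{T_K}r_i$. We require $\mathbb E\,Loss(U)\le\epsilon$, where $0<\epsilon\to0$, and set $L=\ln(1/\epsilon)$.

For $q<1$, put $\ell=\ln\frac q{1-q}$ and $D=(2q-1)\ell$. Define

$$\Lambda_n=\begin{cases}L/D,&q<1,\\ \ln\min(L,n),&q=1,\end{cases}\qquad\Lambda=\Lambda_N.$$

The optimal pool size and cost will be described by

$$\pi_\alpha(t)=\min(\alpha,1/t)+\min(1-\alpha,1/t),\qquad c_\alpha(t)=\frac12\int_0^t\pi_\alpha(v)^2\,dv .$$

We omit the subscript when it is $\alpha$. With $\beta=\min(\alpha,1-\alpha)$, splitting the integral at $1/(1-\beta)$ and $1/\beta$ gives

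$$\rho(\alpha):=c(\infty)=1+2\beta+\beta\ln\frac{1-\beta}{\beta}.\tag{1}$$

Since $\pi(t)\le\min(1,2/t)$, we have $\rho\le2$.

To measure partial results, let $P(t)$ be the size of the pool when comparison number $\lceil c(t)N\Lambda\rceil$ is made, or $0$ if the race has already ended.

### 3.2 Algorithm Foundations

It is convenient to describe the algorithm in continuous time. Give each pair an independent Poisson process of rate 1, and compare the pair at each arrival for which both items are in the pool. The next comparison is always a uniform pair from the pool, so a race can simulate this process.

A short run gives a rough ranking that is very unlikely to be badly wrong. Write $\mathrm{rk}(i)$ for the true rank of $i$ within the pool.

**Lemma 3.1.** *Fix $\eta,\xi\in(0,1)$. Run a pool of $n$ items for time $\eta M/n$, and let $\mathrm{pos}(i)$ be the position of $i$ in decreasing order of wins minus losses. There are $\gamma,M_0>0$, depending only on $\eta,\xi,q$, such that the following holds for $M\ge M_0$. With probability at least $1-e^{-\gamma nM}$, all but at most $\xi n$ items satisfy $|\mathrm{pos}(i)-\mathrm{rk}(i)|\le\xi n$.*

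*Proof.* Let $u=\eta M/n$ and $a=(2q-1)\xi^4/4$. Let $\sigma(S)$ be the total of wins minus losses over a set $S$. It is a Poisson sum of signs, with at most $un^2/4$ terms in expectation. Hence $\mathbb E e^{v(\sigma(S)-\mathbb E\sigma(S))}\le e^{v^2un^2/4}$ for $|v|\le1$. Take $v=\pm2a$ and a union bound over $S$. Except with probability $2^{n+1}e^{-a^2\eta nM}$, every $\sigma(S)$ is within $aun^2$ of its mean.

Assume this holds. Let $S_m$ and $R_m$ be the first $m$ items by position and by rank, and let $g=|S_m\setminus R_m|$. An item of rank $j$ has mean score $u(2q-1)(n+1-2j)$. The ranks in $S_m$ sum to at least $g^2$ more than those in $R_m$. Since $\sigma(S_m)\ge\sigma(R_m)$, we get $2u(2q-1)g^2\le2aun^2$, so $g\le\xi^2n/2$. Therefore

$$\sum_i|\mathrm{pos}(i)-\mathrm{rk}(i)|=\sum_m|S_m\,\triangle\,R_m|\le\xi^2n^2,$$

and at most $\xi n$ terms on the left exceed $\xi n$. ∎

For a truthful crowd, say that $i$ *reaches* $j$ if a chain of observed wins leads from $i$ to $j$.

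**Lemma 3.2.** *Let $q=1$. Run all pairs of $B\cup\{i\}$ for time $\tau$, and suppose that exactly $m$ members of $B$ are worse than $i$. Let $Z$ be the number of members that $i$ reaches through these comparisons. For each integer $z\ge1$,*

$$\Pr(Z\ge z)\le\exp(-ze^{-\tau m}),\qquad\Pr(Z<z)\le ze^{-\tau(m-z)}.$$

*Proof.* Scan the $m$ worse members from best to worst. When $g$ items have been reached, counting $i$, the next is reached with probability $1-e^{-\tau g}$. The number scanned until the next success is thus distributed as $\lceil X_g/(\tau g)\rceil$, for independent standard exponential variables $X_g$. So $Z\ge z$ exactly when $\sum_{g\le z}\lceil X_g/(\tau g)\rceil\le m$.

This sum lies between $X/\tau$ and $X/\tau+z$, where $X=\sum_{g\le z}X_g/g$. By Rényi's representation, $X$ is distributed as the maximum of $z$ independent standard exponentials. The bounds follow from $\Pr(X\le x)=(1-e^{-x})^z$ and $\Pr(X>x)\le ze^{-x}$. ∎

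### 3.3 The BandTopK Algorithm

BandTopK works in stages. Each stage ranks the pool roughly, and then tests each item against those placed between it and the cut. Algorithm 1 uses this notation:

- $\eta\in(0,1/10]$ is a slack parameter, and $n_0=n_0(\eta,q)$ is a large constant.
- $n$ is the pool size and $k$ the number of unfilled places, both at the start of the stage.
- An item is *upper* if its position is at most $k$, and *lower* otherwise.
- The *band* $B_i$ of an upper item consists of the items in positions $\mathrm{pos}(i)+1,\dots,k$. For a lower item, the positions are $k+1,\dots,\mathrm{pos}(i)-1$.
- An item is a *candidate* if $|B_i|\ge\eta n$. Its *test time* is $\tau_i=(1+\eta)\Lambda_n/|B_i|$.

**Algorithm 1: BandTopK**

**Input:** the itemset, $K$, $L$, $\eta$. **Output:** the accepted set $U$.

1. While the pool has at least $n_0$ items, perform a stage:
   - Run the pool for time $\eta\Lambda_n/n$ and compute the positions.
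   - Reset the time to 0, and run the pool until time $(1+\eta)\Lambda_n/(\eta n)$.
   - During this run, test each candidate $i$ at time $\tau_i$. If it passes, accept it if it is upper and reject it if it is lower. Otherwise leave it in the pool.
2. If $q=1$, run until all remaining pairs have met. If $q<1$, run for time $2L/(\sqrt q-\sqrt{1-q})^2$.
3. Decide each pair by majority, fill the remaining places with the items that win the most pairs, and reject the rest.

The tests use only comparisons made since the reset. An upper candidate $i$ passes under the following condition.

- **Score test** ($q<1$): $Y_i\ge(1+\eta/2)L$, where $Y_i$ is $\ell$ times the wins minus losses of $i$ against $B_i$.
- **Chain test** ($q=1$, $L\le n^{1-\eta/2}$): $i$ reaches at least $\lceil L^{1+\eta/10}\rceil$ items through comparisons inside $B_i\cup\{i\}$.
- **Certificate test** ($q=1$, $L>n^{1-\eta/2}$): $i$ reaches at least $n-k$ items.

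For lower candidates, exchange wins with losses and $k$ with $n-k$.

Members of $B_i$ have smaller bands than $i$, so they all stay in the pool until $\tau_i$. The items in positions $k$ and $k+1$ are never candidates, so $1\le k<n$ at every stage.

Call a decision *wrong* if it disagrees with the true top $k$ of the stage's pool. Let $F$ be the number of candidates that fail their test.

**Lemma 3.3.** *For $n_0$ large enough and $n,L\ge n_0$, a stage has these properties.*

*(a) The expected number of wrong decisions is at most $2ne^{-L}$.*

*(b) $\mathbb EF\le\eta^2n$, and the expected number of items left is at most $3\eta n$.*

*(c) The expected number of comparisons is at most $(\rho(k/n)+5\eta)\,n\Lambda_n$.*

*Proof.* If $q=1$, let $\kappa=\eta/20$. If $q<1$, let $C_q=qe^\ell+(1-q)e^{-\ell}-1$, and choose $0<\kappa\le\eta/20$ with $\kappa(1+\eta)C_q/D\le\eta/2$. In both cases

$$(1+\eta)(1-2\kappa)\ge1+0.8\eta.\tag{2}$$

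Put $\xi=\kappa\eta/8$, and let $G$ be the event of Lemma 3.1 with $M=\Lambda_n$. In this proof, $o(1)$ tends to zero as $\min(n,L)\to\infty$, uniformly in $k$ and $i$. We have $\Pr(G^c)=o(1)$. When the score or chain test is used, we also have $\Pr(G^c)\le e^{-\gamma n\Lambda_n}\le e^{-L}$.

Condition on positions satisfying $G$. By symmetry, consider an upper candidate $i$. Call an item *well placed* if its position and rank differ by at most $\xi n$. At most $2\xi n$ upper items lie outside the true top $k$, and equally many lower items lie inside it. Since $\kappa|B_i|\ge8\xi n$, we obtain two facts.

1. If $i$ is outside the top $k$, at most $\kappa|B_i|$ members of $B_i$ are worse than $i$.
2. If $i$ is well placed, at most $3\xi n\le\kappa|B_i|$ members of $B_i$ are better than $i$. Indeed, each such member is either badly placed or within $2\xi n$ positions of $i$.

*(a)* Suppose that $i$ is outside the top $k$. In the score test, a comparison with a better item multiplies $e^{Y_i}$ by a factor of mean 1. A comparison with a worse item gives a factor of mean $1+C_q$. Thus

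$$\mathbb Ee^{Y_i}\le\exp(\tau_i\kappa|B_i|C_q)\le e^{\eta L/2},$$

and $i$ passes with probability at most $e^{-L}$ by Markov's inequality. In the chain test, Lemma 3.2 applies with $\tau m\le(\eta/10)\ln L$, and gives the same bound. Summing over items and adding $n\Pr(G^c)$ proves (a) for these two tests. The certificate test never makes a wrong decision, whether or not $G$ holds.

*(b)* We show that a well-placed candidate passes with probability $1-o(1)$.

In the score test, fact 2 and (2) give $\mathbb EY_i\ge(1+0.8\eta)L$. The variance is $\ell^2\tau_i|B_i|=O(L)$, so Chebyshev's inequality applies.

For $q=1$ and $z\le\kappa|B_i|$, fact 2, (2) and Lemma 3.2 give

$$\Pr(Z<z)\le ze^{-(1+0.8\eta)\Lambda_n}.\tag{3}$$

In the chain test, $z=\lceil L^{1+\eta/10}\rceil=o(n)$, and the bound is at most $2L^{-0.7\eta}$.

In the certificate test, take $z=\lfloor\kappa|B_i|\rfloor$. Here $\Lambda_n\ge(1-\eta/2)\ln n$ and $(1+0.8\eta)(1-\eta/2)>1$, so (3) is again $o(1)$. With probability $1-o(1)$, therefore, $i$ reaches a set $H\subseteq B_i$ of at least $8\xi n-1$ items. At least $5\xi n$ of them are in the true top $k$.

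No item leaves before time $\Lambda_n/n$. By that time, each lower item meets one of these $5\xi n$ items with probability at least $1-e^{-5\xi\Lambda_n}$, since the pairs involved played no part in defining $H$. At least $n-k-2\xi n$ lower items are outside the top $k$, and they lose any such meeting. By Markov's inequality, with probability $1-o(1)$ all but $\xi n$ of them are reached. Then $i$ reaches at least $|H|+n-k-3\xi n\ge n-k$ items, and passes.

Consequently $\mathbb EF\le\xi n+o(n)\le\eta^2n$. At most $2\eta n+2$ items are not candidates, which completes (b).

*(c)* At time $u$ after the reset, an untested item has $|B_i|\le(1+\eta)\Lambda_n/u$. So the pool has size at most

$$n\,\pi_{k/n}\!\left(\frac{nu}{(1+\eta)\Lambda_n}\right)+2+F.\tag{4}$$

The pool also has size at most $n$. Hence the rate of comparisons is at most half the square of the first term of (4), plus $n(2+F)$. Integrate up to time $(1+\eta)\Lambda_n/(\eta n)$ and take expectations. The first part contributes at most $(1+\eta)\rho(k/n)n\Lambda_n$, and the second at most $2\eta n\Lambda_n$. The rough ranking costs at most $\eta n\Lambda_n/2$. Since $\rho\le2$, this proves (c). ∎

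**Theorem 3.4.** *In the setting of Section 3.1, run BandTopK with parameter $L+\sqrt L$ and with $\eta\to0$ sufficiently slowly. For large $N$ it solves either task, at cost at most $(\rho(\alpha)+o(1))N\Lambda$. For every order and every fixed $t>0$, it satisfies $P(t)\le(\pi(t)+o(1))N$ with probability $1-o(1)$.*

*Proof.* First fix $\eta$ and use the parameter $L$.

*Cost.* By Lemma 3.3(b), the pool of stage $g=0,1,\dots$ has expected size at most $(3\eta)^gN$, where a stage that is not run has size zero. By (c), the stages after the first cost $O(\eta)N\Lambda$ in total. Step 2 involves fewer than $n_0$ items and costs $o(N\Lambda)$. The cost is therefore at most $(\rho(\alpha)+O(\eta)+o(1))N\Lambda$.

*Accuracy.* Consider the set formed by the accepted items and the true top $k$ of the pool. It starts as $T_K$ and ends as $U$. Suppose a stage makes $a$ wrong acceptances and $b$ wrong rejections. The set then loses the $b$ rejected items, and $\max(a-b,0)$ others that no longer fit. This is at most $a+b$ items.

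Step 3 is exact if $q=1$. If $q<1$, a pair run for time $u$ lacks a correct majority with probability at most $\exp(-u(\sqrt q-\sqrt{1-q})^2)$, by Chernoff's bound. Here this equals $e^{-2L}$. For large $N$, Lemma 3.3(a) now gives

$$\mathbb E|T_K\setminus U|\le2Ne^{-L}\sum_{g\ge0}(3\eta)^g+n_0^3e^{-2L}\le4Ne^{-L}.\tag{5}$$

Replacing $L$ by $L+\sqrt L$ changes $\Lambda$ by a factor $1+o(1)$. It makes (5) at most $\delta$ in the exact task, and $o(\epsilon N)$ in the low-loss task. The latter suffices because $Loss(U)=O(|T_K\setminus U|/N)$.

*Partial results.* Fix $t'<t$ and take $\eta<1/t$. In the first stage, $F\le\eta N$ with probability at least $1-\eta$. On this event, (4) bounds the pool at time $v\Lambda/N$ by $(\pi(v)+O(\eta))N$ for all $v\le t'$.

The number of comparisons up to time $t'\Lambda/N$ differs from its integrated rate by a martingale of variance $O(N\Lambda)$. With probability $1-\eta-o(1)$, this number is thus at most $(c(t')+O(\eta(1+t)))N\Lambda$, which is below $c(t)N\Lambda$ for small $\eta$. In that case $P(t)\le(\pi(t')+O(\eta))N$.

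Let $\eta\to0$ slowly enough that these conclusions hold for all rational $t'<t$. The monotonicity of $P$ and the continuity of $\pi$ then give the statement for every $t$. ∎

### 3.4 Optimality of BandTopK

**Theorem 3.5.** *In the setting of Section 3.1, every race that solves either task has cost at least $(\rho(\alpha)-o(1))N\Lambda$. On a uniformly random order, for every fixed $t>0$, it satisfies $P(t)\ge(\pi(t)-o(1))N$ with probability $1-o(1)$.*

*Proof.* The argument needs some notation.

- The order is generated by independent uniform points $x_1,\dots,x_N\in[0,1]$, with smaller points better.
- A round of $m$ comparisons on a pool of size $n$ advances a *clock* by $\theta=m/\binom n2$. In that round each pair of the pool is compared with probability $\theta$, and no item is compared more than twice.
- $n(u)$ is the pool size in the round that covers clock value $u$, or $0$ after the end. The number of comparisons is exactly $\int_0^\infty\binom{n(u)}2\,du$.
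- $\eta\in(0,\beta/2)$ is fixed, $d_i=|x_i-\alpha|$, and $u_i=\dfrac{(1-\eta)\Lambda}{N(d_i+3\eta)}$.
- $\Gamma$ is the event that every interval $J\subseteq[0,1]$ contains $|J|N\pm\eta N/8$ points. It has probability $1-o(1)$. We take $N$ so large that $|K-\alpha N|\le\eta N/8$.

**Claim.** *The expected number of items with $d_i\ge\eta$ that are decided by clock $u_i$ is $o(N)$.*

*Step 1: the claim implies the theorem.* By the claim, the pool at clock $t\Lambda/N$ contains all items with $\eta\le d_i\le(1-\eta)/t-3\eta$, apart from $o(N)$ in expectation. Since $\eta$ is arbitrary,

$$n(t\Lambda/N)\ge(\pi(t)-o(1))N\quad\text{with probability }1-o(1).\tag{6}$$

Fatou's lemma now gives the bound on the cost.

Next fix $t'>t$. By (6) and bounded convergence, with probability $1-o(1)$ we have $\int_0^{t'\Lambda/N}\binom{n(u)}2du\ge(c(t')-o(1))N\Lambda$. Comparison number $\lceil c(t)N\Lambda\rceil$ then belongs to a round that starts before clock $t'\Lambda/N$. So $P(t)\ge n(t'\Lambda/N)$. Apply (6) and let $t'\downarrow t$.

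It remains to prove the claim. We treat items with $x_i\ge\alpha+\eta$; the other side is symmetric.

*Step 2: the errors a race can afford.* Call an error *deep* if the item's rank differs from $K$ by at least $\eta N/2$. In the low-loss task, with $r^*=f(K/N)$,

$$Loss(U)\sum_{T_K}r_i=\sum_{T_K\setminus U}(r_i-r^*)+\sum_{U\setminus T_K}(r^*-r_i).$$

Every term is nonnegative, and each deep error contributes at least a positive constant. So the expected number of deep errors is $O(\epsilon N)$. In the exact task it is at most $\delta N$. On $\Gamma$, accepting an item with $x_i\ge\alpha+\eta$ is a deep error, so we need only count rejections.

Let $s=1$ if $q<1$, and $s=\lceil e^{(1-\eta/2)\Lambda}\rceil$ if $q=1$. In both cases $s=o(\min(L,N))$. Define an event $W_i$ as follows.

- In the low-loss task, $i$ is rejected and has rank at most $K-\eta N/2$.
- In the exact task, $i$ is among the first $s$ members of $T_K$ to be rejected. Simultaneous decisions are ordered by index.

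In both tasks, for a constant $C$,

$$\sum_i\Pr(W_i)\le CsNe^{-L}.\tag{7}$$

*Step 3: an alternative order.* Let $h$ be the sequence of answers received before $i$ is decided, and let

$$S_i=\{j:\alpha-2\eta\le x_j<x_i\}.$$

On $\Gamma$ we have $u_i|S_i|\le(1-\eta)\Lambda$.

If $q<1$, put $A_i=\{i\}$. If $q=1$, let $A_i$ consist of $i$ and the members of $S_i$ that reach $i$ in $h$. Obtain $x'$ from $x$ by applying

$$\varphi(v)=\alpha-2\eta+\eta\,(v-\alpha+2\eta)$$

to the coordinates in $A_i$. On $[\alpha-2\eta,1]$, the map $\varphi$ is increasing, satisfies $\varphi(v)\le v$, and takes values in $[\alpha-2\eta,\alpha-\eta]$.

Let $\omega$ denote the randomness behind the pairings and the race's own choices. Together, $\omega$ and $h$ determine all pairs and decisions up to the decision on $i$. Write $p_x(h)$ for the probability of $h$ given $x$ and $\omega$, and set

$$V_i=\ln\frac{p_x(h)}{p_{x'}(h)},\qquad y=\begin{cases}(1-\eta/2)L,&q<1,\\0,&q=1.\end{cases}$$

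We show that, apart from $o(N)$ items in expectation, each item under consideration that is rejected by clock $u_i$ satisfies

$$|A_i|\le s\quad\text{and}\quad V_i\le y.\tag{8}$$

Fix $x\in\Gamma$, and consider only rounds that end by clock $u_i$.

*Noisy crowd.* Only comparisons of $i$ with items between $x_i'$ and $x_i$ contribute to $V_i$, and these items belong to $S_i$. Each such comparison adds $\pm\ell$, with mean $D$. A round contains at most two of them, and at most $\theta|S_i|$ in expectation. The conditional means of the increments therefore sum to at most $Du_i|S_i|\le(1-\eta)L$. The remaining martingale has variance at most $2\ell^2u_i|S_i|=O(L)$. By Chebyshev's inequality, the sum exceeds $y$ with probability $O(1/L)$.

*Truthful crowd.* We first check that $V_i=0$. Suppose that $j$ beat $j'$ in $h$.

- If $j'\notin A_i$, then $x_j'\le x_j<x_{j'}=x'_{j'}$.
- If both items are in $A_i$, then $\varphi$ preserves their order.
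- If only $j'$ is in $A_i$, then $j$ reaches $i$ without being in $S_i$. So $x'_j=x_j<\alpha-2\eta\le x'_{j'}$.

Thus $h$ is consistent with $x'$, and $V_i=0$.

To bound $|A_i|$, we also stop when the pool falls below $\sqrt N$ items. This ignores at most $\sqrt N$ decisions. Let $m_0=\lfloor N^{1/4}\rfloor$, and fix a simple path with $m\le m_0$ edges. A cyclic round contains $j$ prescribed edges of this path with probability at most

$$2^j\,\frac{(n-j-1)!}{(n-1)!}\le(\lambda\theta)^j,\qquad\lambda=\frac{\sqrt N-1}{\sqrt N-m_0}=1+o(1).$$

The bound $(\lambda\theta)^j$ also holds for a round with one pair.

Let $b$ be the clock time remaining until $u_i$, and $g$ the number of edges of the path not yet compared. Then $(\lambda b)^g$, with $0^0=1$, is a supermartingale, because

$$\sum_j\binom gj(\lambda\theta)^j\big(\lambda(b-\theta)\big)^{g-j}=(\lambda b)^g.$$

So the whole path is compared with probability at most $(\lambda u_i)^m$.

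A chain of wins from a member of $S_i$ to $i$ stays inside $S_i\cup\{i\}$, and is determined by its set of items. For $m\le m_0$, the expected number of such chains of length $m$ is thus at most $\mu^m/m!$, where, for large $N$,

$$\mu=\lambda u_i|S_i|\le(1-3\eta/4)\Lambda\le\ln N.$$

With probability $1-o(1)$ there is no chain of length $m_0$, and hence no longer one. The shorter chains, including the empty one, number at most $e^\mu$ in expectation. By Markov's inequality, they number more than $s$ with probability at most $e^{-\eta\Lambda/4}=o(1)$. This establishes (8).

*Step 4: change of measure.* Let $E_i$ be the event that $\Gamma$ holds, $x_i\ge\alpha+\eta$, item $i$ is rejected by clock $u_i$, and (8) holds. In the exact task, require also that no member of $T_K$ was rejected before $i$. This discards at most $\delta N$ items in expectation. It suffices to show $\sum_i\Pr(E_i)=o(N)$.

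If $(x,\omega,h)\in E_i$, then $(x',\omega,h)\in W_i$. Indeed, for large $N$, the rank of $i$ under $x'$ is at most

$$(\alpha-\eta)N+\eta N/8+s\le K-\eta N/2.$$

Moreover, no item outside $A_i$ improves its rank. In the exact task, all rejections so far that are mistaken under $x'$ therefore lie in $A_i$, which has at most $s$ members.

For fixed $\omega$ and $h$, the map $x\mapsto x'$ is injective on $E_i$. This is clear for $q<1$. For $q=1$, the set $A_i$ can be recovered from $x'$ and $h$: it consists of $i$ and the items $j$ that reach $i$ and have $x'_j\ge\alpha-2\eta$. For each value of $A_i$, the map is affine with determinant $\eta^{|A_i|}\ge\eta^s$. Changing variables gives

$$\Pr(E_i)=\mathbb E_\omega\sum_h\int\mathbf 1_{E_i}\,p_x(h)\,dx\le e^y\eta^{-s}\,\mathbb E_\omega\sum_h\int\mathbf 1_{W_i}\,p_{x'}(h)\,dx'=e^y\eta^{-s}\Pr(W_i).$$

By (7), $\sum_i\Pr(E_i)\le CNs\,\eta^{-s}e^{y-L}$. This is zero if $L=\infty$. Otherwise it is $o(N)$, because $s=o(L)$ and $L-y\ge\eta L/2$. The claim follows. ∎

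## 4 EVALUATION

The evaluation is analytical. Our formulas are asymptotic, and we make no claim about their accuracy on small itemsets.

### 4.1 Number of Comparisons

Theorems 3.4 and 3.5 show that the optimal cost of a race is $(\rho(\alpha)+o(1))N\Lambda$. Table 1 lists the main cases, and Table 2 gives values of $\rho$.

**Table 1: Optimal cost of exact selection, for $K/N\to\alpha\in(0,1)$**

| Crowd | Failure probability | Chosen pairs | Best race, up to $1+o(1)$ |
|---|---|---|---|
| $q<1$ | $\delta\to0$ | $\Theta(N\log(N/\delta))$ [5] | $\rho N\ln(N/\delta)/D$ |
| $q=1$ | $N^{-a}$, fixed $a>0$ | $O(N)$ [2] | $\rho N\ln\ln N$ |
| $q=1$ | $\exp(-N^a)$, fixed $0<a<1$ | $O(N)$ | $a\rho N\ln N$ |
| $q=1$ | $0$ | $O(N)$ | $\rho N\ln N$ |

**Table 2: The constant of Equation (1)**

| $\beta$ | 0.01 | 0.05 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|---|
| $\rho$ | 1.07 | 1.25 | 1.42 | 1.77 | 2 |

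Random opponents cost a constant factor with a noisy crowd, and an unbounded factor with a truthful one. Since $\rho$ increases with $\beta$, the hardest case is $K=N/2$, the case that [11] identifies as worst for BetaTopK.

### 4.2 Partial Results

The two theorems also show that, to leading order, a race need not trade early decisions against total cost. No race that meets the guarantee can decide a positive fraction of the items before about $N\Lambda/(2(1-\beta))$ comparisons. For $K=N/2$, we have $c(t)=2-\pi(t)$ when $t\ge2$. The optimal race then decides almost nothing in the first half of its budget, and empties the pool at a constant rate in the second half.

### 4.3 Analytical Comparison with BetaTopK

*Counting wins loses an exponential factor per item when $q=1$.* With tolerance $\epsilon$, BetaTopK decides an item with $w$ wins and $l$ losses when the $\mathrm{Beta}(w+1,l+1)$ distribution has mass below $\epsilon$ on one side of the cut. The mass below a point $x$ equals $\Pr(\mathrm{Bin}(w+l+1,x)\ge w+1)$. Each side thus has mass at least $\min(x,1-x)^{w+l+1}$.

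Until the first decision, $x=1-K/N$ and all items have had equally many comparisons. So BetaTopK makes $\Omega(N\log\frac1\epsilon)$ comparisons as $\epsilon\to0$. By (5), BandTopK misses only $O(\epsilon N)$ top items in expectation, using $O(N\log\log\frac1\epsilon)$ comparisons.

*Early acceptance is necessary for exact selection.* The basic algorithm of [11] only rejects items, and acceptance is added as an optimization. A race that accepts nothing before its last comparison always has at least $K$ items in its pool. Each comparison therefore pairs ranks $K$ and $K+1$ with probability at most $1/\binom K2$.

Exchanging these two items changes $T_K$, but does not change the probability of any run in which they never meet. So they must meet with probability at least $1-2\delta$. The cost of such a race is at least $(1-2\delta)\binom K2$, which is quadratic in $N$.

## 5 CONCLUSION

We have determined the leading term of the cost of selecting a constant fraction of the items, when opponents are drawn at random from the undecided pool and the crowd has a known fixed accuracy. The noisy, truthful and error-free problems have different scales, but share the constant $\rho(\alpha)$ and the optimal pool curve $\pi$. BandTopK attains both.

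Two regimes remain outside our results. One is $K=o(N)$. The other is a crowd whose accuracy tends to 1 as $N$ grows, where the logarithmic and doubly logarithmic laws must meet.
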